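# A conditional quadratic lower bound for one iteration of the inner and outer approximation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csirmaz split Benson-type algorithms for linear multiobjective optimization into oracle calls and a combinatorial part, and reduced the number of iterations to the minimum. In each iteration the combinatorial part tests pairs of vertices (or facets) for adjacency. We show that its quadratic cost cannot be avoided, unless satisfiability of CNF formulas with clauses of arbitrary width can be decided exponentially faster than by exhaustive search. Under this assumption, given both descriptions of a polytope with $N$ vertices and few facets, one cannot even decide in time $N^{2-\varepsilon}$ whether a cut creates a new vertex. The dimension grows with $N$. The same exponent applies to complete runs from a given initial polytope, whatever data structures are maintained, and to updates which can occur in the multiobjective algorithms with a strong oracle. For adjacency searches which recursively split the vertex lists by facet incidence, as bit pattern trees do, the bound is unconditional.

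## I. Introduction

For polytopes we follow [15], and for the double description method [6]. A $p$-dimensional polytope is identified with the pointed cone over it in $\mathbb R^{p+1}$. Vertices are then extreme rays, edges are two-dimensional faces, and inequalities are homogeneous. An inequality is *tight* at a point if it holds there with equality. All data are rational.

### A. The approximation algorithms

Csirmaz [5] describes two skeletal algorithms which compute a polytope $\mathcal B$ from an initial approximation. The *outer* algorithm passes a vertex of the current approximation to an oracle. If the vertex is not in $\mathcal B$, a *strong* oracle returns some facet halfspace of $\mathcal B$ which excludes it, and the approximation is cut by this halfspace. The *inner* algorithm is the polar of the outer one. It passes a facet, receives a vertex of $\mathcal B$ beyond that facet, and takes the convex hull.

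In a multiobjective linear program (MOLP) the target is $\mathcal Q^+=\mathcal Q+\mathbb R^p_{\ge}$, where $\mathcal Q$ is the image of the feasible set and is bounded from below. Projectively, $\mathcal Q^+$ is a polytope whose ideal facet is a simplex. The two multiobjective algorithms, Algorithms 4 and 5 of [5], start from a translate of $\mathbb R^p_\ge$.

With a strong oracle the number of calls is at most the number of vertices plus the number of facets. The remaining work is maintaining the vertex and facet lists. It dominates when there are many objectives: [5] reports up to $10^9$ adjacency tests per iteration.

### B. The update problem

We use the language of the outer algorithm. Exchanging vertices with facets, and edges with ridges, gives the statements for the inner one.

An instance of the *update problem* consists of a list of $m$ inequalities defining a $p$-dimensional polytope, the list of its $N$ vertices, their incidence matrix, and a halfspace $H$. The task is to list the $N'$ vertices of the intersection. Let $L$ be the total bit length of the inequalities, including $H$. Thus $p,m\le L$, and the whole input has length $NL^{O(1)}$.

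Let $V^+$ and $V^-$ be the sets of vertices strictly on the positive and the negative side of $H$. New vertices correspond to edges between $V^+$ and $V^-$. Two vertices form an edge exactly when the inequalities tight at both have rank $p-1$ [6]. Testing all pairs therefore solves the problem in time
$$
\big(N+|V^+|\,|V^-|\big)\,L^{O(1)} .
$$
In applications $N$ is typically far larger than $m$ and $p$. We ask whether the exponent 2 of $N$ can be lowered when the output is small.

### C. Earlier work

The classical lower bounds for incremental algorithms show that the approximations can be much larger than the result. Avis, Bremner and Seidel [1] proved this for the usual insertion rules, and Bremner [3] for every insertion order. These bounds say nothing about an update whose output is no larger than its input. Neither does the hardness of listing the vertices of an unbounded polyhedron [8].

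Much work has gone into speeding up the update itself. Examples are the bit pattern trees of Terzer and Stelling [13], the search trees of Genov [7], the graph test of Zolotykh [16], and the filter of Burton [4]. We know of no earlier result which excludes a near-linear algorithm.

### D. Assumption on satisfiability

Let $|F|$ denote the length of a CNF formula $F$, and $n$ the number of its variables.

**Assumption.** There is no $\varepsilon>0$ for which satisfiability of all CNF formulas can be decided in time $2^{(1-\varepsilon)n}|F|^{O(1)}$.

This is the CNF-SAT hypothesis used, for example, in [11]. It matters that clauses may be arbitrarily wide. Refutations of the Exponential Time Hypothesis, and hence of its fixed-width strong form, were announced in 2026; see [9], [10]. The Assumption is called *Weak SETH* in [9], where it is listed among the hypotheses not known to be ruled out by those results.

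### E. Our contribution

Section II turns an arbitrary CNF formula into an instance of the update problem with $2^{n/2}|F|^{O(1)}$ vertices and $|F|^{O(1)}$ facets. The new vertices correspond bijectively to the satisfying assignments. Listing the assignments of two halves of the variables is the idea of Williams's reduction to orthogonal vectors [14]. The difficulty here is that the two lists must belong to a polytope whose *complete* vertex and facet lists are short, and all other vertices must lie on the cutting hyperplane.

Section III shows that, under the Assumption, the exponent 2 is optimal for a single update (Theorem 6) and for a complete run from a given initial polytope (Theorem 7). Theorem 9 proves the same bound without any assumption for searches which split the lists by facet incidence. Section IV transfers the conditional bound to the two multiobjective algorithms.

## II. The polytope of a formula

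Let $F$ have clauses $C_1,\dots,C_q$. Split its variables into two *sides* $X_1,X_2$ of sizes $n_1\ge n_2\ge1$. A literal belongs to the side of its variable. After adding the clauses $v\vee\bar v$, we may assume that every literal occurs.

### A. The inequalities

A *label* is either a literal or one of the side indices $1,2$. For a literal $l$ put $J_l=\{j: l\in C_j\}$. For a side $b$ put $J_b=\{1,\dots,q\}$.

We use an array $y=(y_{j,c})$ with one row for each clause. Row $j$ has the following *slots* $c$:

- two slots $\lambda'$ and $\lambda''$ for each label $\lambda$ with $j\in J_\lambda$;
- two *spare* slots $1^\circ$ and $2^\circ$.

Every slot belongs to a side in the obvious way, and every row has at least six slots. The other coordinates are $\sigma_1,\sigma_2$, and $x_l$ for each literal $l$.

A *shift* adds a real number to all entries of one row of $y$, and subtracts it from both $\sigma_1$ and $\sigma_2$. Our polytope lives in the space $E$ of triples $(\sigma,y,x)$ modulo shifts. Each point of $E$ has a unique *normal form*, in which the minimum of every row is zero. For linear coordinates on $E$ one may use the representative with all $y_{j,1^\circ}=0$.

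Define
$$
Y_b=\sum_{j} y_{j,b^\circ},\qquad
S_{\lambda,i}=\sum_{j\in J_\lambda,\ j<i}y_{j,\lambda'}+\sum_{j\in J_\lambda,\ j>i}y_{j,\lambda''}\quad(i\in J_\lambda).
$$
Put $K=4n+2$ and $M=qK$, and let
$$
T_b=M(2\sigma_b+Y_b)+\sum_{j,c} w_{j,c}\,y_{j,c},
$$
where $c$ runs over the non-spare slots of side $b$. The weight $w_{j,c}$ is 1 on the slots of literals, $w_{j,b''}=(j-1)K+1$, and $w_{j,b'}$ is chosen so that the weights of side $b$ in row $j$ add up to $M$. A row has at most $4n$ literal slots, so $w_{j,b'}\ge(q-j)K+1$. Hence all weights are positive integers, and
$$
w_{j,b'}+w_{k,b''}>M\qquad\text{whenever } j<k. \tag{1}
$$

In the following inequalities $a,b\in\{1,2\}$, $l$ is a literal, and $c$ runs over all slots of row $i$:
$$
2\sigma_a+Y_b+S_{b,i}+y_{i,c}\ge0\qquad(i\in J_b), \tag{A}
$$
$$
2\sigma_a+Y_1+Y_2\ge 0, \tag{B}
$$
$$
x_l\ge\sum_{j\in J_l}y_{j,l'}-S_{l,i}-y_{i,c}\qquad(i\in J_l), \tag{C}
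$$
$$
x_v+x_{\bar v}\ge T_b\qquad(v\in X_b). \tag{D}
$$
In each inequality, and in $T_b$, the coefficients of any row have the same sum as the coefficients of $\sigma_1,\sigma_2$. They are therefore invariant under shifts, and are linear on $E$.

Let $\mathcal S$ be the cone defined by (A)–(C), let $\mathcal P$ be defined by (A)–(D), and let
$$
H=\{\sigma_1\ge\sigma_2\}.
$$
The point with $\sigma=(2,1)$, $y=0$ and all $x_l$ large satisfies every inequality strictly. Thus $\mathcal S$, $\mathcal P$ and $\mathcal P\cap H$ are full dimensional.

Here is the idea of the construction. The unit arrays of any one row add up, in $E$, to the point $\sigma=(1,1)$. A falsified clause will use this identity to split a complete assignment into pieces, each involving only one side. Requiring $\sigma\ge0$ in normal form would keep all generators one-sided, but takes exponentially many inequalities. The family (A) is a short substitute, and (B) keeps the additional generators one-sided.

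### B. The initial approximation

Put
$$
\delta_\lambda(y)=\min_{i\in J_\lambda}S_{\lambda,i},\qquad
\varphi_l(y)=\sum_{j\in J_l}y_{j,l'}-\delta_l(y).
$$
For a point in normal form, (A) says that $2\sigma_a+Y_b+\delta_b\ge0$, and (C) says that $x_l\ge\varphi_l$.

A *unit* is an array with a single entry 1 and zeros elsewhere. A *$\lambda$-pair* is the sum of the units at $(j,\lambda')$ and $(k,\lambda'')$, where $j<k$ are in $J_\lambda$. Units and pairs are called *atoms*, and each atom belongs to one side. The function $\delta_\lambda$ is 1 on $\lambda$-pairs and 0 on all other atoms. The function $\varphi_l$ is 1 on the units at slots $l'$ and 0 on all other atoms.

**Proposition 1.** *Every array $y\ge0$ is a non-negative combination of atoms in which, for each label $\lambda$, the coefficients of the $\lambda$-pairs add up to $\delta_\lambda(y)$.*

*Proof.* Different labels use different slots, so fix $\lambda$. Consider the bipartite graph on two copies of $J_\lambda$ which joins the left node $j$ to the right node $k$ when $j<k$. Give these nodes the capacities $y_{j,\lambda'}$ and $y_{k,\lambda''}$.

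For each $i\in J_\lambda$, the left nodes below $i$ and the right nodes above $i$ form a vertex cover of capacity $S_{\lambda,i}$. Every vertex cover contains one of these: take for $i$ the first left node missing from the cover, or $i=\max J_\lambda$ if none is missing. So the minimum capacity of a cover is $\delta_\lambda(y)$.

By the max-flow min-cut theorem, there are non-negative edge weights of total $\delta_\lambda(y)$ which respect the capacities. Use them as the coefficients of the pairs, and write the remainder as a combination of units. ∎

In such a combination $\varphi_l(y)$ equals the same combination of the values of $\varphi_l$ on the atoms.

**Proposition 2.** *The cone $\mathcal S$ is pointed, and is generated by the following $O(|F|^3)$ points:*

1. *the coordinate vectors $e_l$ of the coordinates $x_l$;*
2. *the coordinate vectors $o_1,o_2$ of $\sigma_1,\sigma_2$;*
3. *the points with $\sigma=0$, $y$ an atom, and $x=\varphi(y)$;*
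4. *the points with $\sigma=(-\frac12,-\frac12)$, $x=0$ and $y=y^1+y^2$, where each $y^b$ is a spare unit of side $b$ or a $b$-pair, and at least one of the two is a spare unit.*

*Proof.* These points are in normal form, since $y$ has at most three non-zero entries. They satisfy (A)–(C). In particular, on points of type 4 we have $Y_b+\delta_b=1$ and $Y_1+Y_2\ge1$.

Conversely, take a point of $\mathcal S$ in normal form and decompose $y$ by Proposition 1. The spare units of side $b$ have total coefficient $Y_b$, and the $b$-pairs have total coefficient $\delta_b$. Put
$$
\mu=\max(0,-2\sigma_1,-2\sigma_2),\qquad \mu_b=\max(0,\mu-Y_b).
$$
By (A) we have $\mu_b\le\delta_b$, and clearly $0\le\mu-\mu_b\le Y_b$. Moreover $\mu_1+\mu_2\le\mu$. This follows from (B) when both terms are positive, and is immediate otherwise.

On side $b$ set aside $b$-pairs of total coefficient $\mu_b$ and spare units of total coefficient $\mu-\mu_b$. Splitting coefficients where necessary, match the pairs set aside on each side with spare units set aside on the other. This is possible because $\mu_1+\mu_2\le\mu$. Spare units of total coefficient $\mu-\mu_1-\mu_2$ remain on both sides; match these with each other. The matches give generators of type 4 with total coefficient $\mu$.

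The atoms not set aside give generators of type 3. The combination obtained so far has the required array $y$, has $x$-part $\varphi(y)$, and has $\sigma$-part $(-\mu/2,-\mu/2)$. The remainder is a non-negative combination of generators of types 1 and 2.

Next we record the values of $T_b$ on the generators.

- On type 1 it vanishes.
- On type 2 it is $2M$ at $o_b$, and zero at the other generator.
- On type 3 it is at least 1 if the atom belongs to side $b$, and zero otherwise.
- On type 4 it is zero if $y^b$ is a spare unit, and positive by (1) if $y^b$ is a pair.

It follows that the linear form $T_1+T_2+(2\sigma_1+Y_1+Y_2)+\sum_l x_l$ is positive on every generator. Hence $\mathcal S$ is pointed. ∎

### C. Adding the variables

For a generator $g$ of type 2, 3 or 4 and a variable $v\in X_b$, let the *deficit* $d_v(g)$ be the value of $T_b-x_v-x_{\bar v}$ at $g$.

All deficits are non-negative. Indeed, $x=0$ on types 2 and 4. On type 3, $x$ has at most one non-zero coordinate, which equals 1 and belongs to the side of the atom. The recorded values also show that at least one of $T_1(g),T_2(g)$ is zero. So *the variables with positive deficit at $g$ all belong to one side*.

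**Proposition 3.** *Impose (D) on $\mathcal S$ for the variables in a set $U$. The resulting cone is generated by the $e_l$ and the points*
$$
g+\sum_{v\in U}d_v(g)\,e_{l(v)},\qquad l(v)\in\{v,\bar v\}, \tag{2}
$$
*where $g$ has type 2, 3 or 4. In particular, it has $O(|F|^3\,2^{n_1})$ extreme rays.*

*Proof.* Add the variables to $U$ one at a time. When $v$ is added, the form $x_v+x_{\bar v}-T_b$ is 1 on $e_v$ and $e_{\bar v}$, zero on the other $e_l$, and $-d_v(g)\le0$ on the points (2).

The intersection of a cone with a halfspace is generated by the generators in the halfspace, together with the points where segments between positive and negative generators meet the hyperplane. Here this replaces each negative generator $z$ by $z+d_v(g)e_v$ and $z+d_v(g)e_{\bar v}$, as claimed.

For each $g$ at most $n_1$ deficits are non-zero, which gives the count. ∎

In $\mathcal P$ the generator $o_b$ gives one point $u_b(\alpha)$ for each assignment $\alpha$ of $X_b$. It has $\sigma_b=1$, and $x_l=2M$ for the literals of side $b$ which are *false* under $\alpha$. Its other coordinates are zero. Every other generator of $\mathcal P$ has $\sigma_1=\sigma_2$, and so lies on the boundary of $H$.

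### D. Edges

The inequalities tight at $u_b(\alpha)$ are:

- (A) and (B) with $a\ne b$;
- (C) for every literal except the false literals of side $b$;
- all of (D).

Let $A_1,A_2$ be non-empty sets of assignments of $X_1,X_2$. Let $I(A_1,A_2)$ consist of the inequalities which are tight at some $u_1(\alpha)$ with $\alpha\in A_1$, and also at some $u_2(\beta)$ with $\beta\in A_2$. Call a literal of side $b$ *possible* if it is true under some member of $A_b$.

**Proposition 4.** *Suppose every clause contains a possible literal. Then the subspace of $E$ on which all of $I(A_1,A_2)$ are tight is spanned by those $u_b(\alpha)$ for which $A_b=\{\alpha\}$.*

*Proof.* These points clearly lie in the subspace. For the converse, note that $I(A_1,A_2)$ contains (D), and contains (C) for every possible literal. Take a point of the subspace in normal form.

Let $l$ be a possible literal in $C_i$. The inequalities (C) for this $l$ and $i$ differ only in the term $y_{i,c}$. As all of them are tight, row $i$ is constant, hence zero. Thus $y=0$. Consequently $x_l=0$ for every possible literal, and (D) gives $x_v+x_{\bar v}=2M\sigma_b$ for $v\in X_b$.

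If $A_b=\{\alpha\}$, the coordinates of side $b$ are therefore those of $\sigma_bu_b(\alpha)$. If $A_b$ has at least two members, both literals of some variable in $X_b$ are possible, so $\sigma_b=0$. Since every variable has a possible literal, all $x_l$ of side $b$ then vanish. ∎

**Theorem 5.** *The instance $(\mathcal P,H)$ can be constructed in time $2^{n_1}|F|^{O(1)}$, and has the following properties.*

*a) $p=O(|F|)$, $m=O(|F|^2)$, the coefficients of the inequalities are integers of absolute value $O(|F|^2)$, and $N=O(|F|^3\,2^{n_1})$.*

*b) $V^+$ consists of the $2^{n_1}$ points $u_1(\alpha)$, and $V^-$ of the $2^{n_2}$ points $u_2(\beta)$.*

*c) The vertices $u_1(\alpha)$ and $u_2(\beta)$ form an edge if and only if $(\alpha,\beta)$ satisfies $F$.*

*Proof.* Part a) follows from the definitions and Proposition 3. To build the instance, list the generators, keep those whose tight inequalities have rank $p$, and remove repetitions by normalizing and sorting.

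For b) it remains to show that $u_b(\alpha)$ is a vertex. Take a point in normal form at which all the tight inequalities of $u_b(\alpha)$ are tight. The inequalities (A) with $a\ne b$ make every row constant. Hence $y=0$, and then $\sigma_a=0$. Now (C) and (D) determine $x$ from $\sigma_b$, so the point is a multiple of $u_b(\alpha)$.

For c), first let $(\alpha,\beta)$ satisfy $F$. By Proposition 4 with $A_1=\{\alpha\}$ and $A_2=\{\beta\}$, the smallest face of the cone containing both vertices is two-dimensional. So they form an edge.

Now let $(\alpha,\beta)$ falsify $C_j$. For each slot $c$ of row $j$ define a point $g_c$ as follows. It has $\sigma=0$, and its array is the unit at $(j,c)$. It has $x_l=0$ for true literals, and $x_l=T_b(g_c)$ for false literals of side $b$. This is well defined because $T_b$ does not depend on $x$.

The point $g_c$ clearly satisfies (A), (B) and (D). The value $\varphi_l$ is non-zero only when $c=l'$. In that case $l\in C_j$ is false and $\varphi_l=1\le x_l$. Thus (C) holds too, and $g_c\in\mathcal P$.

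Shifting row $j$ by $-1$ and using the linearity of $T_b$, we get
$$
\sum_c g_c=u_1(\alpha)+u_2(\beta).
$$
Every face containing both vertices therefore contains all the $g_c$. These have $y\ne0$ in normal form, so they are outside the span of the two vertices. Hence the two vertices do not form an edge. ∎

## III. Lower bounds

In the statements below $\varepsilon>0$ and $c$ are arbitrary constants. In the proofs we may suppose $\varepsilon<1$, and we take $n_1=\lceil n/2\rceil$.

### A. A single iteration

**Theorem 6.** *Under the Assumption, no algorithm decides in time $O(N^{2-\varepsilon}L^c)$ whether an update creates a new vertex, and no algorithm performs the update in time $O((N+N')^{2-\varepsilon}L^c)$. For every fixed $\eta>0$, both claims remain true for the instances with $L\le N^\eta$.*

*Proof.* By Theorem 5, a new vertex appears exactly when $F$ is satisfiable. We have $L=|F|^{O(1)}$ and $2^{n/2}\le N\le2^{n/2}|F|^{O(1)}$. An algorithm of the first kind would therefore decide satisfiability in time $2^{(1-\varepsilon/2)n}|F|^{O(1)}$.

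An algorithm of the second kind gives one of the first kind. Run it for the time allowed when $N'\le N$. If it does not finish, a new vertex exists. Otherwise inspect its output.

Finally, if $L>N^\eta$ for our instance, then $2^n<L^{2/\eta}$. Exhaustive search decides such a formula in time $|F|^{O(1)}$. ∎

### B. A complete run

An implementation might carry extra information from one iteration to the next, such as the edge graph or a triangulation. The next theorem shows that this cannot lower the exponent.

Consider the problem of listing the vertices of $\mathcal S_0\cap H_1\cap\dots\cap H_k$, where $\mathcal S_0$ is given by double description. Let $L_0$ be the length of the whole input. Let $W$ be the largest number of vertices of $\mathcal S_0\cap H_1\cap\dots\cap H_i$ over $0\le i\le k$. Testing pairs solves this problem in time $W^2L_0^{O(1)}$.

**Theorem 7.** *Under the Assumption, no algorithm solves this problem in time $O(W^{2-\varepsilon}L_0^c)$. This remains true when $H_1,\dots,H_k$ are required to be the successive cuts in some run of the outer skeletal algorithm with a strong oracle, started from $\mathcal S_0$.*

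*Proof.* Take $\mathcal S_0=\mathcal S$, followed by the $n$ inequalities (D), and then $H$. By Proposition 2 this input can be computed in time $|F|^{O(1)}$.

The result $\mathcal B=\mathcal P\cap H$ has a vertex with normal form $y=0$, $\sigma_1=\sigma_2>0$ exactly when $F$ is satisfiable. If $F$ is unsatisfiable, then $W=O(|F|^32^{n/2})$ by Proposition 3 and Theorem 5. Running the supposed algorithm with the corresponding time limit contradicts the Assumption as before.

It remains to check that a strong oracle for $\mathcal B$ may return these cuts. Setting $x_v=x_{\bar v}=0$ in $u_1(\alpha)+u_2(\beta)$ gives a point which violates only the inequality (D) of $v$. The point $u_2(\beta)$ violates only $H$. So each cut is irredundant, and defines a facet of $\mathcal B$. For the same reason it excludes some vertex of the preceding approximation, and is a valid answer when that vertex is queried. ∎

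### C. Splitting searches

The tree methods of [13] and [7] try to reject many pairs at once. They group vertices by facet incidences, and apply an adjacency test to the union of the incidence patterns in a group. The following model describes this approach, and lets the tree be chosen adaptively at no cost.

**Definition 8.** A *splitting search* is a binary tree whose nodes are pairs of non-empty lists $(A_1,A_2)$, with root $(V^+,V^-)$. At an internal node one of the two lists is split according to whether a chosen inequality is tight.

Let $I$ be the set of inequalities which are tight at some member of each list. A node may be a leaf if both lists are singletons, or if one of the following holds:

- $I$ has fewer than $p-1$ elements;
- $I$ has rank less than $p-1$;
- all of $I$ are tight at some vertex which is not the sole member of $A_1$ or of $A_2$. ∎

The first and third conditions are the two edge tests of [5], applied to groups. The second is the rank test.

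A *search tree* for an unsatisfiable formula branches on variables, and the partial assignment at each leaf falsifies a clause. We use the following theorem of Pudlák and Impagliazzo [12]; see also [2]. *For every $\gamma>0$ there is a $k$ such that, for infinitely many $n$, some unsatisfiable $k$-CNF formula on $n$ variables has no search tree with fewer than $2^{(1-\gamma)n}$ leaves.*

**Theorem 9.** *For every $\varepsilon>0$ there are instances with arbitrarily large $N$ and with $L=(\log N)^{O(1)}$, in which the cut creates no new vertex but every splitting search has at least $N^{2-\varepsilon}$ leaves. The exponent in the bound on $L$ depends on $\varepsilon$. No assumption is needed.*

*Proof.* Apply Theorem 5 to the formulas above with $\gamma=\varepsilon/4$. They have $|F|=n^{O(1)}$. The added clauses $v\vee\bar v$ are never falsified, so they do not affect search trees.

Identify $u_b(\alpha)$ with $\alpha$. Whether a given inequality is tight at $u_b(\alpha)$ depends on at most one variable of $\alpha$. Hence every split is a branching on a variable, and the lists at a node consist of all extensions of a partial assignment.

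Suppose this partial assignment falsifies no clause. Then every clause contains a possible literal. By Proposition 4, the subspace on which $I$ is tight has dimension at most two, so $I$ has rank at least $p-1$. Moreover, this subspace contains no vertex other than the members of singleton lists. The two lists are not both singletons, because $F$ is unsatisfiable. So the node cannot be a leaf.

The splitting search is therefore a search tree for $F$. It has at least $2^{(1-\varepsilon/4)n}$ leaves, which exceeds $N^{2-\varepsilon}$ for large $n$. ∎

## IV. Multiobjective problems

The approximations in the multiobjective algorithms are special in two ways. They have an ideal facet which is a simplex, and the facets (or vertices) returned by a strong oracle never become redundant. Neither property makes the update easier. Below, a vertex is *positive* if it is strictly on the positive side of the cut, and *simple* if its degree equals the dimension.

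**Proposition 10.** *From the instance of Theorem 5 one can construct, in time $NL^{O(1)}$, an instance $(\mathcal P',H')$ with $O(pN)$ vertices and inequalities of total length $L^{O(1)}$, such that*

*a) the number of new vertices is $2^{n_2}$ plus the number of satisfying assignments;*

*b) every facet of $\mathcal P'$ has a positive vertex;*

*c) some facet of $\mathcal P'$ is a simplex whose vertices are simple and positive.*

*Proof.* Take a pyramid over $\mathcal P$, of dimension $d=p+1$. Extend $H$ to a halfspace $H'$ for which the apex is positive. The apex is adjacent to all of $V^-$, so a) and b) hold. Choose affine coordinates, and scale all inequalities to have integer coefficients.

We truncate $d-1$ positive vertices in turn, starting with the apex. To truncate $z$ in step $i$, add up the inequalities tight at $z$. The sum is tight only at $z$. Strengthen its right-hand side by $R^{-i}$, and append it to the list.

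Each step multiplies the largest entry of the normals by at most the number of inequalities. So all normals are integer vectors of length $L^{O(1)}$, with a bound independent of $R$. Choose an integer $R$ of length $L^{O(1)}$ which exceeds the absolute value of every determinant of $d$ such vectors, the normal of $H'$ included.

Before step $i$ all right-hand sides are integer multiples of $R^{1-i}$. By Cramer's rule, the slack of the summed inequality exceeds $R^{-i}$ at every vertex other than $z$. The same holds at every vertex of the intersection with the closed negative side of $H'$. Thus the truncation removes only the vertex $z$, and its hyperplane misses that intersection. It preserves a) and b), and the vertices it creates are positive. Being an update with a single negative vertex, it takes time linear in the number of vertices, up to a factor $L^{O(1)}$.

Let $G_i$ be the facet created in step $i$. We maintain that $G_i$ has at most $N$ vertices and is an $(i-1)$-fold pyramid over a base of dimension $d-i$. This holds for $G_1$, which is a copy of $\mathcal P$.

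In step $i+1$ truncate a vertex $z$ of that base. Exactly one edge at $z$ leaves $G_i$. Hence $G_{i+1}$ is a pyramid over the vertex figure of $z$ in $G_i$. It is therefore an $i$-fold pyramid over the vertex figure of $z$ in the base, and has no more vertices than $G_i$.

Finally, $G_{d-1}$ is an iterated pyramid over a segment, so it is a simplex. Each of its vertices has one further edge, and hence degree $d$. This proves c). ∎

**Theorem 11.** *Under the Assumption, no algorithm performs in time $O((N+N')^{2-\varepsilon}L^c)$ all updates which can occur as the last update of the outer multiobjective algorithm with a strong oracle. The same holds for the inner multiobjective algorithm, where $N,N'$ count facets and $L$ is the length of the vertex list.*

*Proof.* By Proposition 10 a), the update of $(\mathcal P',H')$ decides satisfiability. If $F$ is unsatisfiable, it does not increase the number of vertices. By the argument of Theorem 6, it suffices to show that this update and its polar can occur.

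For the outer algorithm, apply a projective transformation which sends the simplex facet of $\mathcal P'$ to the ideal facet, and its vertices to the positive ends of the axes. Then $\mathcal P'$ becomes a polyhedron with recession cone $\mathbb R^d_\ge$, and $H'$ has a positive normal. So $\mathcal Q=\mathcal P'\cap H'$ is bounded from below and equals $\mathcal Q^+$. Take the MOLP which minimizes the coordinates over $\mathcal Q$.

By b), every facet halfspace of $\mathcal P'$ is a facet halfspace of $\mathcal Q^+$. Start from a translate of the orthant containing $\mathcal P'$. While the approximation is larger than $\mathcal P'$, query a vertex outside $\mathcal P'$, and let the oracle return a facet of $\mathcal P'$ which excludes it. The run reaches $\mathcal P'$, and the only remaining cut is $H'$.

For the inner algorithm, pass to the polar. A simple positive vertex of $\mathcal P'$ becomes a simplex facet, which we make the ideal facet. The halfspace $H'$ becomes a non-ideal point $h$. Let $\mathcal Q$ be the convex hull of $h$ and the non-ideal vertices of the polar. It is the linear image of a simplex, so it comes from a MOLP.

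By b), all vertices of the polar are vertices of $\mathcal Q^+$. Start from a non-ideal one, and let the oracle return the others in the same manner as above. The last update then adds $h$. ∎

## V. Remarks

### A. Unequal sides

Fix a rational $0<\theta\le1$ and split the variables in the ratio $1:\theta$. Theorem 5 gives $|V^-|=\Theta(|V^+|^\theta)$, $|V^+|\,|V^-|=2^n$ and $N\le2^{n/(1+\theta)}|F|^{O(1)}$. Under the Assumption, the existence of a new vertex therefore cannot be decided in time $\big(N+(|V^+|\,|V^-|)^{1-\varepsilon}\big)L^{O(1)}$, for any such ratio.

### B. Scoring candidate vertices

The best selection rule reported in [5] scores a candidate vertex by the number of facets it discards. This score takes time $NL^{O(1)}$ to compute. It would be natural to use the number of facets *created* instead. By the polar form of Theorem 6, under the Assumption one cannot even tell in time $N^{2-\varepsilon}L^{O(1)}$ whether that number is zero.

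### C. Limitations

Our polytopes are degenerate and their dimension is unbounded. Nothing is claimed for fixed dimension or for general position.

Theorems 7 and 11 use the freedom in the definition of a strong oracle, and in the order of the queries. We do not show that the particular LP-based oracles of [5] produce these runs. In Theorem 7 the initial polytope has polynomial size but is not a simplex. In Theorem 11 the approximations before the last update may be large.

If the Assumption fails, Theorems 5 and 9 are unaffected. The construction is deterministic, so the conditional bounds extend to randomized algorithms if the Assumption does.
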